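# From Possible to Typical Clustering: A Mixing-Time Threshold for Sigmoidal Consensus on Near-Regular Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ cooperative agents exchange a nonlinear signal of gain $K$, clustered equilibria can exist only if $K\lambda_{N-1}\ge1$, where $\lambda_{N-1}$ is the second-largest eigenvalue of the normalized adjacency matrix. This paper determines when disagreement actually emerges from a uniformly random initial state. We consider odd signals that are steepest and regular at the origin, on large undirected graphs with degree ratio $N^{o(1)}$ and spectral gap bounded below. For every such graph the threshold is $K\Lambda=1$, where $\Lambda\approx1-\log N/\tau_{\rm mix}$ and $\tau_{\rm mix}$ is the uniform mixing time of the random walk. At a fixed distance below the threshold, all but a vanishing fraction of the state space converges to consensus without splitting, even when stable clusters exist. At a fixed distance above it, all but a vanishing fraction exhibits macroscopic disagreement long after the initial transient. For the saturated signal, we prove that this disagreement is permanent in two classes of networks: with probability at least $1/2-o(1)$ for tight communities with arbitrary wiring, and with probability $1-o(1)$ for block networks. In the latter class, communities of size $N^\alpha$ polarize if $\alpha<(K\lambda_{N-1}-1)/(K-1)$ and reach consensus under the reverse inequality.

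## I. Introduction

Linear averaging on a connected graph always ends in agreement. When agents perceive their neighbors through a nonlinear signal, a fixed cooperative network can instead sustain disagreement [1]–[4]. The existence of such states is well understood. Extending work of Fontan and Altafini [3], Couthures, Bainier, Varma, Lasaulce and Morărescu [1] proved that all equilibria are synchronized if $K\lambda_{N-1}<1$, and that this condition is sharp. They also proved that cohesive clusters are input-to-state stable (ISS).

These results do not say whether clusters will form. That depends on the size of the basins of attraction, a question familiar from oscillator networks [5]. Beyond the spectral threshold, the consensus basin certified in [1] for a sigmoid covers a fraction $2^{1-N}$ of the state space.

The question also matters for algorithms, since recent methods detect communities by running this dynamics from uniformly random opinions [6], [7]. It is observed in [7] that the consensus mode grows fastest and forces restarts, and guarantees on typical basins are left open. Other large-network results analyze the equilibria of block models [8] or approximate trajectories over a limited horizon [9].

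We show that the typical behavior has its own sharp threshold, set by a *mixing eigenvalue* $\Lambda\le\lambda_{N-1}$. All results concern odd signals with maximal slope at the origin (Standing Assumption 2). The asymptotic statements concern nearly regular graphs whose spectral gap $\mu$ is not too small (Definition 2), with a fixed margin from the threshold. Our main contributions are:

- *Sharp Threshold for Typical Synchronization:* If $K\Lambda<1$, the relative volume of the consensus basin tends to one, and typical trajectories never split (Theorem 1). If $K\Lambda>1$, typical trajectories show disagreement of order at least $\mu$ at a late time (Theorem 2). Both statements hold graph by graph, including graphs of bounded degree.
- *Emergence of Robust Clusters:* For the saturated signal and tight communities with arbitrary wiring, the same threshold governs the final outcome. Above it, two communities disagree forever with probability at least $1/2-o(1)$ (Theorem 3).
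- *Resolution Limit:* For the saturated signal on block networks, the probability of consensus jumps from zero to one at an explicit community size (Theorem 4).

The idea that the linearized flow selects the sign pattern at a logarithmic escape time is known for the Allen–Cahn equation with random data in Euclidean space [10]; see also [11]. Here the initial data are of order one and the geometry is a general graph. Unanimity from unbiased opinions has also been studied for majority dynamics on Erdős–Rényi graphs [12], [13], where the graph itself is random.

Section II presents the model and defines $\Lambda$. Section III develops the estimates used throughout. Section IV establishes the threshold, and Section V treats permanent clusters. Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbf e_j$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector and $\mathbf 1_{\mathcal U}$ for the indicator of a set. Vector inequalities and absolute values are componentwise. Gradients are row vectors, defined almost everywhere. We set $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$, $\operatorname{sat}(y)=\max(-1,\min(1,y))$ and $y_+=\max(y,0)$.

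## II. A Framework for Typical Behavior

### A. Graph Structure and Mixing Time

**Standing Assumption 1.** The graph has $N\ge3$ vertices and is fixed, simple, undirected and connected.

Let $A$ and $D=\operatorname{diag}(d_i)$ be its adjacency and degree matrices. The matrix $P=D^{-1}A$ has eigenvalues $\lambda_1\le\dots\le\lambda_{N-1}<\lambda_N=1$ and stationary row vector $\pi$, with $\pi_i=d_i/\sum_jd_j$. Put
$$\mu=1-\lambda_{N-1}\in(0,2],\qquad \Delta=d_{\max}/d_{\min},\qquad \ell=\Delta\log N .$$
Then $1/(\Delta N)\le\pi_i\le\Delta/N$. For row vectors, let $\|v\|_*^2=\sum_jv_j^2/\pi_j$.

Let $H_\tau=e^{\tau(P-I)}$, with rows $h_i(\tau)$. Choose eigenvectors $v_k$ of $P$ that are orthonormal for $\langle u,v\rangle_\pi=\sum_i\pi_iu_iv_i$. By the spectral decomposition and the Cauchy–Schwarz inequality (see [14]),
$$\phi(\tau):=\max_{i,j}\Big|\frac{H_\tau(i,j)}{\pi_j}-1\Big|=\max_i\sum_{k<N}v_k(i)^2e^{-(1-\lambda_k)\tau}.\tag{1}$$
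This function decreases from $\phi(0)=1/\pi_{\min}-1\in[N-1,\Delta N]$ to zero.

**Definition 1.** The *mixing time* $\tau_{\rm mix}$ is the solution of $\phi(\tau_{\rm mix})=1$. The *mixing eigenvalue* is
$$\Lambda=1-\frac{\log\phi(0)}{\tau_{\rm mix}} .$$

Thus $1-\Lambda$ is the average decay rate of $\phi$ up to the mixing time, whereas $1-\lambda_{N-1}$ is its asymptotic decay rate.

**Lemma 1.** For all $\tau,\tau'\ge0$:

i) $\max_i\|h_i(\tau)-\pi\|_*^2=\phi(2\tau)$, $\ \max_i\|h_i(\tau)\|_*^2=1+\phi(2\tau)$, and $\|vH_\tau\|_*\le\|v\|_*$.

ii) $\phi(\tau+\tau')\le e^{-\mu\tau'}\phi(\tau)$. In particular, $\Lambda\le\lambda_{N-1}$.

iii) $\|h_i(\tau)\|^2\le\Delta\,(e^{-2(1-\Lambda)\tau}+2/N)$.

*Proof.* Reversibility gives $\|h_i(\tau)\|_*^2=H_{2\tau}(i,i)/\pi_i$, and $h_i(\tau)-\pi$ is orthogonal to $\pi$ for this norm. The map $v\mapsto vH_\tau$ is self-adjoint with spectrum in $(0,1]$. This proves i), and ii) follows from (1).

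By (1), $\log\phi$ is convex, so $\phi(\tau)\le\max\{1,\phi(0)e^{-(1-\Lambda)\tau}\}$. Now iii) follows from $\|h_i\|^2\le\pi_{\max}\|h_i\|_*^2$ and $\pi_{\max}\phi(0)\le\Delta$. ∎

**Definition 2.** A sequence of graphs with $N\to\infty$ is *well connected* if $\mu\log N/\log\ell\to\infty$.

This forces $\Delta=N^{o(1)}$. It holds whenever $\Delta=N^{o(1)}$ and $\mu$ is bounded below.

### B. Agent Dynamics and Signal Function

We study the model of [1], [2] on the invariant cube $\mathcal X=[-1,1]^N$:
$$\dot x=P\,s(x)-x,\qquad x(0)=\xi,\tag{2}$$
where $s$ acts componentwise. The initial state $\xi$ is uniform on $\mathcal X$, so probabilities are relative volumes. The system is cooperative and obeys the comparison principle [15].

**Standing Assumption 2.** The signal $s:[-1,1]\to[-1,1]$ is odd, non-decreasing and $K$-Lipschitz with $K>1$. For some $B\ge1$, it satisfies $s'(y)\ge K-B|y|$ almost everywhere.

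Examples are $\tanh(Ky)$ and the *saturated signal* $\operatorname{sat}(Ky)$. Let $y^*$ be the smallest positive fixed point of $s$.

The initial average opinion has size about $N^{-1/2}$, and the linearized dynamics amplifies it at rate $K-1$. It therefore becomes macroscopic near the *decision time*
$$T=\frac{\log N}{2(K-1)} .$$
Up to lower-order terms, $K\Lambda<1$ means $\tau_{\rm mix}<2KT$. Intuitively, the network must mix before it decides.

## III. Qualitative Behavior: Sensitivity and Fluctuations

### A. Sensitivity to the Initial State

For $r\in(0,1]$, let $s_r$ equal $s$ on $[-r,r]$ and continue affinely to $\mathbb R$ with slope $K$. It is odd and non-decreasing, with slopes in $[K-Br,K]$. Since $s$ is $K$-Lipschitz,
$$s\ge s_r\ \text{ on }[-1,r],\qquad s\le s_r\ \text{ on }[-r,1].\tag{3}$$
For the saturated signal, $s_{1/K}(y)=Ky$.

Given a time $t_1$ and a continuous radius $r(t)$, define the *auxiliary trajectory* $\tilde x$ in $\mathbb R^N$ by $\tilde x=x$ on $[0,t_1]$ and
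$$\dot{\tilde x}=P\,s_{r(t)}(\tilde x)-\tilde x\qquad(t\ge t_1).$$
It coincides with $x$ for as long as $\|x(t)\|_\infty\le r(t)$ after $t_1$. Both trajectories are odd, Lipschitz functions of $\xi$.

**Lemma 2.** Let $k(t)=0$ for $t<t_1$, and let $k(t)\ge0$ be a continuous lower bound on the slopes of $s_{r(t)}$ afterwards. Then $w(t)=\partial_j\tilde x(t)$ is nonnegative, and for $t'\le t$ and $a=\int_{t'}^tk$,
$$e^{a-(t-t')}H_a\,w(t')\le w(t)\le e^{(K-1)(t-t')}H_{K(t-t')}\,w(t').\tag{4}$$
The same holds for $x$, with $k=0$.

*Proof.* The difference $w$ of the solutions from $\xi+h\mathbf e_j$ and $\xi$ satisfies $\dot w=(PM(t)-I)w$. Here $M(t)$ is diagonal with entries in $[k(t),K]$. Every term of the Peano–Baker series for the transition matrix of $e^tw$ is nonnegative and non-decreasing in $M$. Replace $M$ by $k(t)I$ or $KI$, divide by $h>0$, and let $h\to0$. ∎

### B. Concentration and Anti-Concentration

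**Lemma 3.** Let $F,G$ be Lipschitz functions on $\mathcal X$, and let $u>0$.

i) If $F$ is odd and $\|\nabla F\|\le L$, then $\mathbb P(|F|>uL)\le2e^{-u^2/2}$.

ii) If $\nabla F\ge g$ for a fixed nonzero vector $g\ge0$, then $\mathbb P(|F|\le u)\le2\sqrt{u/\|g\|}$.

iii) If $F,G$ are odd and non-decreasing, $\sum_j\partial_jF\le L_1$ and $\max_j\partial_jG\le L_2$, then $\mathbb E[FG]\le L_1L_2$.

*Proof.* i) The vector $\xi$ is a 1-Lipschitz image of a standard Gaussian vector, and $\mathbb EF=0$. The claim is therefore the Gaussian concentration inequality [16].

ii) Integration by parts gives, for Lipschitz $f$,
$$\mathbb E[\xi_jf]=\tfrac12\mathbb E[(1-\xi_j^2)\,\partial_jf].\tag{5}$$
Take $f=u\operatorname{sat}(F/u)$, and let $p$ be the probability of $\mathcal A=\{|F|<u\}$. The variable $1-|\xi_j|$ is uniform on $[0,1]$ and is at most $1-\xi_j^2$. Hence $\mathbb E[(1-\xi_j^2)\mathbf 1_{\mathcal A}]\ge p^2/2$, and
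$$u\|g\|\ge\mathbb E\Big[f\sum_jg_j\xi_j\Big]\ge\tfrac14p^2\|g\|^2 .$$
Approximating $u$ from above includes the event $|F|=u$.

iii) We use Newman's covariance argument [17]. The functions $F$ and $L_2\sum_j\xi_j-G$ are centered and non-decreasing. By Harris's inequality [16], their product has nonnegative mean. Thus $\mathbb E[FG]\le L_2\sum_j\mathbb E[\xi_jF]$, and (5) concludes. ∎

We say that an event is *overwhelming* if its complement has probability smaller than every power of $1/N$. Item i) with $u=\log N$ produces such events, and we may intersect polynomially many of them.

**Lemma 4.** Let $\sigma(t)=e^{(K-1)t}\max_i\|h_i(Kt)\|$. On an overwhelming event, $\|x(t)\|_\infty\le2\sigma(t)\log N$ for all $t\in[0,T]$.

*Proof.* By (4), $\|\nabla x_i(t)\|\le\sigma(t)$. Lemma 3-i) gives $\|x(t)\|_\infty\le\sigma(t)\log N$ on a time grid of mesh $1/(2K)$. Since $|s(y)|\le K|y|$, we have $\|x(t+h)\|_\infty\le e^{(K-1)h}\|x(t)\|_\infty$. Since the entries of $e^{KtP}$ are non-decreasing in $t$, we have $\sigma(t+h)\ge e^{-h}\sigma(t)$. Between grid points we therefore lose at most a factor $e^{1/2}<2$. ∎

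## IV. A Sharp Threshold for Typical Synchronization

Fix a signal $s$ and a margin $\delta\in(0,1]$. In this section, $c,C>0$ depend only on $s$ and $\delta$ and may change from line to line.

The next two theorems hold for every graph. Their error term $\ell^CN^{-c\mu}$ is $o(\mu)$ along well-connected sequences. Both are vacuous when this term exceeds one, so in the proofs we may assume
$$N^\mu\ge\ell^{M}\tag{6}$$
for a constant $M$ as large as we wish. Then $N$ is large, $\ell\le N^{2/M}$ and $\mu\ge1/\log N$.

### A. Below the Threshold

**Theorem 1 (Typical Synchronization).** Suppose that $K\Lambda\le1-\delta$. With probability at least $1-\ell^CN^{-c\mu}$, the solution of (2) converges to $y^*\mathbf 1$ or $-y^*\mathbf 1$ and satisfies
$$\operatorname{osc}(x(t))\le\ell^C\big(e^{-\delta t}+N^{-c\mu}\big)\qquad\text{for all }t\ge0.\tag{7}$$

*Proof.* We show that, shortly before time $T$, the average opinion is much larger than every agent's deviation from it.

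*Step 1: Choice of times.* Set
$$\eta=\frac{\delta}{4(K-1+\delta)},\qquad t_1=\frac2\delta\log\ell,\qquad t_2=\eta T,\qquad t_3=(1-\eta)T,$$
and $\tau=K(t_3-t_2)$. By (6), $t_1<t_2$. The hypothesis gives $1-\Lambda\ge(K-1+\delta)/K$, so
$$\tau_{\rm mix}\le2KT(1-4\eta)\frac{\log(\Delta N)}{\log N}\le2KT(1-3\eta).$$
Hence $2\tau-\tau_{\rm mix}\ge\eta\log N$, and Lemma 1-ii) yields
$$\phi(2\tau-2)\le e^4N^{-\eta\mu}.\tag{8}$$

*Step 2: Confinement near the origin.* By Lemmas 1-iii) and 4, on an overwhelming event,
$$\|x(t)\|_\infty\le r(t):=3\ell\big(e^{-\delta t}+e^{-(K-1)(T-t)}\big)\qquad(0\le t\le T).\tag{9}$$
By (6), both the maximum and the integral of $r$ over $[t_1,t_3]$ are as small as we wish. Use this radius to define $\tilde x$ up to time $t_3$, with $k(t)=K-Br(t)$. Then $x(t_3)=\tilde x(t_3)$ on the event (9). Moreover,
$$B\int_{t_1}^{t_3}r\le1,\qquad\theta:=B\int_{t_2}^{t_3}r\le\min\{1,\ell^CN^{-c}\}.$$

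*Step 3: The average is not too small.* Let $F=\pi\tilde x(t_3)$. The lower bound in (4), with $t'=0$, gives
$$\nabla F\ge e^{-1-Kt_1}N^{(1-\eta)/2}\,\pi .$$
Since $\|\pi\|\ge N^{-1/2}$, Lemma 3-ii) shows that, for every $\zeta>0$,
$$\mathbb P\big(|F|\le\zeta N^{-\eta/2}\big)\le\ell^C\sqrt\zeta.\tag{10}$$

*Step 4: The deviations are smaller.* Let $G_i=\tilde x_i(t_3)-F$. Fix $j$ and put $w=e^{(K-1)(t_3-t_2)}\partial_j\tilde x(t_2)$. Applying (4) on $[0,t_2]$ and on $[t_2,t_3]$ gives
$$0\le w\le N^{(1-\eta)/2}H_{Kt_2}\mathbf e_j,\qquad e^{-\theta}H_{\tau-\theta}\,w\le\partial_j\tilde x(t_3)\le H_\tau w .$$
Consequently,
$$\big(e^{-\theta}h_i(\tau-\theta)-\pi\big)w\le\partial_jG_i\le\big(h_i(\tau)-e^{-\theta}\pi\big)w .$$
Thus $|\partial_jG_i|\le gw$, with the deterministic row vector
$$g=|h_i(\tau)-\pi|+|h_i(\tau-\theta)-\pi|+\theta\pi .$$
By Lemma 1-i) and (8), $\|g\|_*\le2e^2N^{-\eta\mu/2}+\theta$. Therefore, for some $c_1>0$,
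$$\|\nabla G_i\|\le N^{(1-\eta)/2}\|gH_{Kt_2}\|\le\sqrt\Delta\,N^{-\eta/2}\|g\|_*\le\ell^CN^{-\eta/2-2c_1\mu}.$$
Each $G_i$ is odd. By Lemma 3-i), $\max_i|G_i|\le\ell^CN^{-\eta/2-2c_1\mu}$ on an overwhelming event.

*Step 5: Convergence.* Take $\zeta=N^{-c_1\mu}$ in (10). With the stated probability, (9) holds, $F\ne0$, and
$$|x_i(t_3)-F|\le\gamma|F|\quad\text{for all }i,\qquad\gamma=\ell^CN^{-c_1\mu}\le\tfrac12 .$$
By symmetry, assume $F>0$. Let $y_\pm$ solve $\dot y=s(y)-y$ with $y_\pm(t_3)=(1\pm\gamma)F$. By comparison, $y_-\mathbf 1\le x\le y_+\mathbf 1$ after time $t_3$.

Since $F\le r(t_3)$ is small, $s(y)-y\ge(K-1)y/2$ on $[0,2F]$. Both scalar solutions therefore increase to $y^*$. Furthermore, $y_+(t)=y_-(t+h)$ for a delay $h\le\frac2{K-1}\log\frac{1+\gamma}{1-\gamma}\le C\gamma$. Their speed is at most one, so $y_+-y_-\le C\gamma$. This proves convergence, and (7) for $t\ge t_3$. For $t\le t_3$, (7) follows from (9). ∎

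### B. Above the Threshold

Along well-connected sequences, (7) makes the disagreement $o(\mu)$ at all times $t\ge c\mu\log N$. We now show that this fails on the other side of the threshold.

**Theorem 2 (Typical Splitting).** Suppose that $K\Lambda\ge1+\delta$. Let $\mathcal I=[c\mu\log N,\,2T]$ and $r=c\mu$. For the saturated signal, one may take $r=1/K$.

i) With probability at least $1-\ell^CN^{-c\mu}$, we have $\operatorname{osc}(x(t))\ge r/2$ for some $t\in\mathcal I$.

ii) With probability at least $\frac12-\ell^CN^{-c\mu}$, there are agents $i,j$ and times $t,t'\in\mathcal I$ with $x_i(t)>r$ and $x_j(t')<-r$.

*Proof.* In the auxiliary system, one agent decides before the network does, and the two decisions are nearly uncorrelated. We prove this and then transfer it to (2).

*Step 1: Parameters.* The hypothesis gives $\tau_{\rm mix}\ge K\log(N-1)/(K-1-\delta)$, so $\tau_{\rm mix}-2KT\ge c\log N$. By Lemma 1-ii),
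$$\phi(2KT)\ge N^{12\gamma}\tag{11}$$
for $\gamma=c_0\mu\le1/20$, where $c_0$ is a small constant. Put
$$\varepsilon=\frac{2(K-1)\gamma}{K+2},\qquad t_1=\varepsilon T,\qquad t_-=(1-8\gamma)T,\qquad t_+=(1+4\gamma)T .$$
Define $\tilde x$ with the constant radius $r=\varepsilon/B$, or $r=1/K$ for the saturated signal. In both cases $r<1$, and we may take $k=K-\varepsilon$ after $t_1$. For $t\in[t_1,2T]$, the quantity $a(t)=(K-\varepsilon)(t-t_1)$ is at least $Kt-(K+2)\varepsilon T$. Hence (4) gives
$$N^{-\gamma}e^{(K-1)t}H_{a(t)}\le\frac{\partial\tilde x(t)}{\partial\xi}\le e^{(K-1)t}H_{Kt}.\tag{12}$$

*Step 2: A local and a global decision.* Since $a(t_-)\le KT$, Lemma 1-i) and (11) provide an agent $i$ with $\|h_i(a(t_-))\|^2\ge N^{12\gamma}/(\Delta N)$. Set
$$U=\tilde x_i(t_-),\qquad V=\pi\tilde x(t_+).$$
We have $e^{(K-1)t_-}=N^{1/2-4\gamma}$ and $e^{(K-1)t_+}=N^{1/2+2\gamma}$. By (12), each of $\nabla U$ and $\nabla V$ dominates a fixed nonnegative vector of norm at least $N^\gamma/\sqrt\Delta$. Lemma 3-ii) gives
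$$p_0:=\mathbb P\big(\min\{|U|,|V|\}\le1\big)\le4\Delta^{1/4}N^{-\gamma/2}.$$

*Step 3: The decisions often differ.* The upper bound in (12) gives
$$\sum_j\partial_jU\le N^{1/2-4\gamma},\qquad\max_j\partial_jV\le\Delta N^{-1/2+2\gamma}.$$
By Lemma 3-iii), $\mathbb E[\operatorname{sat}(U)\operatorname{sat}(V)]\le\Delta N^{-2\gamma}$. Let $p$ be the probability that $|U|,|V|>1$ and $UV<0$. The same expectation is at least $1-2p-2p_0$. Therefore
$$p\ge\tfrac12-p_0-\Delta N^{-2\gamma}.$$

*Step 4: Return to the true dynamics.* Suppose that $x\le r\mathbf 1$ throughout $[t_1,t]$. By (3), $x$ is a supersolution of the auxiliary system, so $\tilde x(t)\le x(t)\le r\mathbf 1$. Thus, if a coordinate of $\tilde x(t)$ exceeds $r$, some coordinate of $x$ exceeds $r$ during $[t_1,t]$. The symmetric statement holds for $-r$. With Step 3, this proves ii).

If $|U|>1$, the same argument gives $\|x(t)\|_\infty>r$ for some $t\in[t_1,t_-]$. For $t\le t_-$, (4) gives $\|\nabla(\pi x(t))\|\le\sqrt\Delta N^{-4\gamma}$. Apply Lemma 3-i) on a time grid of mesh $1/N$, and use $\|\dot x\|_\infty\le2$. On an overwhelming event,
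$$\sup_{t\le t_-}|\pi x(t)|\le\ell N^{-4\gamma}+2/N\le r/2,$$
where the last inequality follows from (6). This proves i). ∎

### C. On the Role of Network Topology

The mixing eigenvalue can be far smaller than $\lambda_{N-1}$. Large degrees are enough to make it so.

**Corollary 1 (Degree and Spectral Gap).** Fix $\alpha,\lambda\in[0,1)$. Consider graphs with $N\to\infty$, $\Delta=N^{o(1)}$, $d_{\min}\ge N^\alpha$ and $\lambda_{N-1}\le\lambda$. The probability of consensus tends to one if
$$K\lambda<1+\alpha(K-1).\tag{13}$$
In particular, if $\lambda\le\alpha$, this holds for every fixed gain $K$.

*Proof.* Fix $i$ and let $w_k=\pi_iv_k(i)^2$. From the diagonal entries of $I$, $P$ and $P^2$,
$$\sum_{k<N}w_k\le1,\qquad\sum_{k<N}w_k\lambda_k=-\pi_i,\qquad\sum_{k<N}w_k\lambda_k^2\le1/d_{\min}.$$
Inserting $e^z\le1+z+z^2e^{z_+}$ into (1) gives
$$\phi(\tau)\le\Delta Ne^{-\tau}\big(1+\tau^2N^{-\alpha}e^{\lambda\tau}\big).$$
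Hence $\tau_{\rm mix}/\log N\le\max\{1,\frac{1-\alpha}{1-\lambda}\}+o(1)$, and $\Lambda\le(\lambda-\alpha)_+/(1-\alpha)+o(1)$. Under (13), Theorem 1 applies. ∎

**Remark 1 (The Whole Spectrum Matters).** On a vertex-transitive graph, $\phi(\tau)=\sum_{k=1}^{N-1}e^{-(1-\lambda_{N-k})\tau}$. This sum lies within a factor $1+\log N$ of $\max_kke^{-(1-\lambda_{N-k})\tau}$. Therefore
$$\tau_{\rm mix}=\max_{1\le k<N}\frac{\log k}{1-\lambda_{N-k}}+O\Big(\frac{\log\log N}{\mu}\Big).$$
On well-connected graphs of this kind, a bounded number of slow modes cannot cause typical splitting. By contrast, one slow mode suffices for clustered equilibria to exist for a suitable signal [1].

## V. Emergence of Robust Clusters

Theorem 2 does not assert that a split lasts forever. We now prove permanence for two classes of networks with communities. **Throughout this section, $s(y)=\operatorname{sat}(Ky)$.**

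### A. Networks of Tight Communities

Let the agents be partitioned into communities $\mathcal V_1,\dots,\mathcal V_q$ that induce connected subgraphs. Denote the random-walk matrix of the $b$-th subgraph by $P_b$ and its stationary row vector by $\pi^b$.

**Definition 3.** The partition is *$(m,\varepsilon)$-tight* if, for every $b$:

i) all eigenvalues of $P_b$ other than $1$ have modulus at most $1/(2K)$;

ii) $P_b^m(i,j)\le2\pi^b_j$ for all $i,j\in\mathcal V_b$;

iii) each agent of $\mathcal V_b$ has at most a fraction $\varepsilon$ of its neighbors outside $\mathcal V_b$.

The communities may have different sizes, and no pattern is prescribed for the edges between them.

**Theorem 3 (Threshold for Robust Clustering).** For every $K>1$ and integer $m\ge1$, there is $\varepsilon>0$ such that the following holds for every well-connected sequence with $(m,\varepsilon)$-tight partitions.

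i) If $\limsup K\Lambda<1$, the probability of consensus tends to one.

ii) If $\liminf K\Lambda>1$, then with probability at least $\frac12-o(1)$ there are two communities such that, for all large $t$, $s(x_i(t))=1$ throughout the first and $s(x_i(t))=-1$ throughout the second.

*Proof.* Item i) is Theorem 1. For ii), we show that one saturated agent commits its whole community.

The restriction $x'$ of $x$ to $\mathcal V_b$ satisfies $\dot x'=P_bs(x')-x'+p$ with $\|p\|_\infty\le2\varepsilon$. Let $u=x'-(\pi^bx')\mathbf 1$ and $\|u\|_b^2=\sum_i\pi_i^bu_i^2$. The ISS theorem [1, Theorem 5] applies when $K$ times the largest modulus of a nontrivial eigenvalue of $P_b$ is at most $1-a<1$. It gives $\|u(t)\|_b\le e^{-at}\|u(0)\|_b+\sup\|p\|_b/a$. With $a=1/2$,
$$\|u(t)\|_b\le e^{-t/2}+4\varepsilon.\tag{14}$$

We upgrade this to a bound for each agent. We have
$$\dot u=(P_b-\mathbf 1\pi^b)\big(s(x')-s(\pi^bx')\mathbf 1\big)-u+(I-\mathbf 1\pi^b)p .$$
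Apply variation of constants, take absolute values and multiply by $P_b^k$. The functions $a_k(t)=\|P_b^k|u(t)|\|_\infty$ then satisfy
$$a_k(t)\le2e^{-t}+\int_0^te^{-(t-t')}\big(Ka_{k+1}(t')+K\|u(t')\|_b+4\varepsilon\big)\,dt' .$$
Definition 3-ii) gives $a_m\le2\|u\|_b$. Downward induction on $k$ and (14) yield
$$\|u(t)\|_\infty\le C(K,m)\,(e^{-t/2}+\varepsilon).$$
For small $\varepsilon$, there is thus $t_0=t_0(K,m)$ such that $\operatorname{osc}(x'(t))\le1/(2K)$ for all $t\ge t_0$.

Suppose that an agent of $\mathcal V_b$ exceeds $1/K$ at a time $t\ge t_0$. Then all agents of $\mathcal V_b$ exceed $1/(2K)$. From then on, whatever the other agents do, they dominate the solution of
$$\dot y=(1-\varepsilon)s(y)-\varepsilon-y,\qquad y(t)=1/(2K).$$
For small $\varepsilon$, this solution converges to $1-2\varepsilon>1/K$. The community therefore eventually signals $+1$ forever. The negative case is symmetric. Since $\mu\log N\to\infty$, the interval $\mathcal I$ lies beyond $t_0$, and Theorem 2-ii) concludes. ∎

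The last comparison also shows that every assignment of signs to communities persists from an open set of initial states. Robust clusters thus exist in both cases of Theorem 3, and $\Lambda$ determines whether they are reached with non-vanishing probability.

### B. Block Networks and a Resolution Limit

We next allow communities with many external edges.

**Definition 4.** Fix $\alpha,\lambda\in(0,1)$. An *$(\alpha,\lambda)$-block sequence* has bounded $\Delta$ and a partition into $q$ communities of equal size $n=N^{\alpha+o(1)}$ such that, for some fixed $\rho>0$,
$$P=P_0+E,\qquad P_0=\lambda Q+(1-\lambda)J,\qquad\|E\|\le N^{-\rho}.$$
Here $Q$ averages within each community and $J=\mathbf 1\mathbf 1^\top/N$.

For instance, draw the edges independently with probabilities $dP_0(i,j)$, where $N^{3\rho}\le d\le n$. The Chernoff and matrix Bernstein inequalities [18] give $\Delta\to1$ and $\|E\|=O(\sqrt{\log N/d})$ with probability tending to one. These stochastic block models are therefore covered.

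**Theorem 4 (Resolution Limit).** Along an $(\alpha,\lambda)$-block sequence,
$$\lambda_{N-1}\to\lambda,\qquad\Lambda\to\frac{(\lambda-\alpha)_+}{1-\alpha}.\tag{15}$$
Let $\alpha_c=(K\lambda-1)/(K-1)$.

i) If $\alpha>\alpha_c$, the probability of consensus tends to one.

ii) If $\alpha<\alpha_c$, then with probability tending to one there is a sign vector $\omega\in\{-1,1\}^N$, constant on communities and with $\mathbf 1^\top\omega=o(N)$, such that all but $o(N)$ agents satisfy $s(x_i(t))=\omega_i$ for all $t\ge T$.

*Proof.* See Appendices A and B. ∎

Taking $d=n$ in the stochastic block model shows that the boundary in (13) cannot be improved.

**Example 1.** Let $K=4$ and $\lambda=0.6$, so that $K\lambda=2.4$ and $\alpha_c=7/15$. With communities of size $N^{0.4}$, the network typically freezes into two opposed camps of nearly equal size. With communities of size $N^{0.5}$, it typically reaches consensus. The signal and the limiting second eigenvalue are the same in both cases.

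**Remark 2 (Community Detection).** Consider the continuous-time version of the random-restart procedures of [6], [7]. Under the hypotheses of Corollary 1, including (13), a run avoids consensus with probability at most $N^{-c}$. The expected number of runs before the first non-consensus outcome is then at least $N^c$, however far the gain lies beyond the spectral threshold.

## VI. Conclusion

For odd signals that are steepest at the origin and for well-connected graphs, two different thresholds govern disagreement. The second eigenvalue determines when clustered equilibria become possible. The mixing time determines when typical trajectories split, through the condition $K\Lambda=1$. For the saturated signal, the second threshold also governs permanent clustering in networks of tight communities and in block networks.

Several questions remain open. We have not characterized all graphs on which a split is permanent, nor described the critical window around $K\Lambda=1$. Heavy-tailed degrees, signals without odd symmetry, and discontinuous quantizers also lie outside our results.

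## Appendix

### A. Proof of (15) and Theorem 4-i)

Write $\epsilon=N^{-\rho}$. The symmetric matrix $P_0$ has eigenvalues $1,\lambda,0$ with multiplicities $1,q-1,N-q$. By the Bauer–Fike theorem [19], the eigenvalues of $P_0+uE$, $u\in[0,1]$, lie within $\epsilon$ of these values. By continuity in $u$, the three groups keep their sizes. In particular $\lambda_{N-1}\to\lambda$, and the sequence is well connected.

Every probability row vector $p$ satisfies $\|pP\|\le n^{-1/2}+\epsilon\|p\|$. With $m=\lceil1/\rho\rceil$, iteration gives $\|\mathbf e_i^\top P^m\|\le3n^{-1/2}$. Consequently,
$$\|\mathbf e_i^\top P^k-\pi\|_*\le\begin{cases}\sqrt{\Delta N},&k<m,\\ 3\sqrt{\Delta q}\,(\lambda+\epsilon)^{k-m},&k\ge m.\end{cases}$$
Sum the exponential series for $H_\tau$ and use Lemma 1-i). This gives the upper bound in
$$\phi(\tau)=N^{o(1)}\big(Ne^{-\tau}+qe^{-(1-\lambda)\tau}\big),\tag{16}$$
uniformly for $\tau=O(\log N)$. For the lower bound, average over $i$ with weights $\pi_i$ in (1), which gives $\phi(\tau)\ge\sum_{k<N}e^{-(1-\lambda_k)\tau}$.

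Thus $\tau_{\rm mix}/\log N\to\max\{1,\frac{1-\alpha}{1-\lambda}\}$, proving (15). The limit of $K\Lambda$ is below one exactly when $\alpha>\alpha_c$, so Theorem 1 gives i). ∎

### B. Proof of Theorem 4-ii)

We first show that a nearly unanimous half of the network contains a large self-sustaining core. The proof is a peeling argument of the type used in [20].

**Lemma 5.** Assume $K\lambda>1$. Let $\mathcal U$ be a union of communities with $|\mathcal U|=(\frac12+o(1))N$, and let $\mathcal S\subset\mathcal U$ have size $o(N)$. There is $\mathcal W\subset\mathcal U\setminus\mathcal S$ with $|\mathcal U\setminus\mathcal W|=o(N)$ and
$$(P\mathbf 1_{\mathcal W})_i\ge\tfrac12(1+1/K)\qquad\text{for all }i\in\mathcal W.$$

*Proof.* Let $\gamma=(\lambda-1/K)/4$. On $\mathcal U$ we have $P_0\mathbf 1_{\mathcal U}=\frac{1+\lambda}2+o(1)$, and $\|E\mathbf 1_{\mathcal U}\|^2=o(N)$. After adding $o(N)$ agents to $\mathcal S$, we may therefore assume that $P\mathbf 1_{\mathcal U}\ge\frac{1+\lambda}2-\gamma$ on $\mathcal U\setminus\mathcal S$.

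For $R\subset\mathcal U$, let $\bar R$ be the union of $R$ with all communities that contain at least $\gamma n/3$ elements of $R$. Then $|\bar R|\le3|R|/\gamma$. Start with $R=\mathcal S$. While some $i\in\mathcal U\setminus\bar R$ has $(P\mathbf 1_{\bar R})_i>\gamma$, add one such $i$ to $R$. Nothing is added if $\mathcal S$ is empty.

Split $P=P_{\rm in}+P_{\rm out}$ into its entries within and between communities. Taking the block-diagonal part does not increase the norm, and that part of $J$ has norm $1/q$. Hence
$$\|P_{\rm in}-\lambda Q\|+\|P_{\rm out}-(1-\lambda)J\|=o(1).$$
When $i$ is added, $(P_{\rm in}\mathbf 1_R+P_{\rm out}\mathbf 1_{\bar R})_i>\gamma$, and this remains true as $R$ grows. Moreover, the community of $i$ never contains more than $\gamma n/3+1$ elements of $R$.

Suppose that $|R|$ reaches $2|\mathcal S|>0$. Then $|\bar R|\le6|\mathcal S|/\gamma=o(N)$, so every added agent satisfies $(\lambda Q\mathbf 1_R+(1-\lambda)J\mathbf 1_{\bar R})_i\le\gamma/2$. The vector
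$$(P_{\rm in}-\lambda Q)\mathbf 1_R+\big(P_{\rm out}-(1-\lambda)J\big)\mathbf 1_{\bar R}$$
then has $|\mathcal S|$ entries above $\gamma/2$. Its squared norm is $o(|\mathcal S|)$, a contradiction.

The process thus stops with $|\bar R|=o(N)$. On $\mathcal W=\mathcal U\setminus\bar R$ we have $P\mathbf 1_{\mathcal W}\ge\frac{1+\lambda}2-2\gamma=\frac12(1+1/K)$. ∎

*Proof of Theorem 4-ii).* Let $\kappa=K\lambda-1>\alpha(K-1)$ and $t_*=\log n/(2\kappa)$. There is a fixed $\beta>0$ with $t_*\le(1-2\beta)T$ for large $N$. Set
$$t_1=\eta\log N,\qquad t_2=t_*-t_1,\qquad t_3=t_2+(3+2\kappa)t_1/\kappa,$$
where the constant $\eta>0$ is small enough that $t_1<t_*/2$ and $t_3\le(1-\beta)T$.

*Step 1: Most communities acquire a bias.* By (16) and Lemma 1-i),
$$\sigma(t)\le N^{o(1)}\big(e^{-t}+e^{-\kappa(t_*-t)}+e^{-(K-1)(T-t)}\big).$$
By Lemma 4, $\|x\|_\infty\le1/K$ on $[t_1,t_2]$ on an overwhelming event. There $x(t_2)=\tilde x(t_2)$, where $\tilde x$ is defined with radius $1/K$.

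Write $\mathbf 1_b$ for the indicator of $\mathcal V_b$, and let $z_b=\mathbf 1_b^\top\tilde x(t_2)/n$. With $a=K(t_2-t_1)$, (4) gives
$$\nabla z_b\ge g_b:=n^{-1}e^{-t_2}\,\mathbf 1_b^\top e^{aP}.$$
The Rayleigh quotient of $P$ at $\mathbf 1_b$, for $\langle\cdot,\cdot\rangle_\pi$, is at least $\lambda-\Delta N^{-\rho}$. Jensen's inequality for the spectral measure yields
$$\mathbf 1_b^\top e^{aP}\mathbf 1_b\ge(n/\Delta)\,e^{a(\lambda-\Delta N^{-\rho})}.$$
Hence $\|g_b\|\ge g_b\mathbf 1_b/\sqrt n\ge N^{-(1+2\kappa)\eta-o(1)}$. By Lemma 3-ii) and Markov's inequality, with probability tending to one,
$$|z_b|\ge N^{-(2+2\kappa)\eta}\quad\text{for all but }o(q)\text{ communities}.\tag{17}$$

*Step 2: The communities decide separately.* The mean signal $\bar s(t)=\mathbf 1^\top s(x(t))/N$ is odd in $\xi$. By (4), $0\le\nabla\bar s(t)\le K\Delta e^{(K-1)t}\pi$. Lemma 3-i), on a time grid of mesh $1/N$, gives $|\bar s|\le N^{-\beta/3}$ on $[0,t_3]$ on an overwhelming event. On that event,
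$$\dot x=\lambda Qs(x)-x+p,\qquad\|p\|\le\big(N^{-\beta/3}+N^{-\rho}\big)\sqrt N .$$
Applying $I-Q$ shows that $\|(I-Q)x(t_2)\|\le N^{1/2-c}$, with $c>0$ independent of $\eta$.

Let $\hat x$ solve the same equation with $p=0$ and $\hat x(t_2)=Qx(t_2)$. Since $t_3-t_2=O(\eta\log N)$, Grönwall's inequality gives $\|x(t_3)-\hat x(t_3)\|=o(\sqrt N)$ if $\eta$ is small enough.

On $\mathcal V_b$, the vector $\hat x$ is constant and solves $\dot z=\lambda s(z)-z$ from $z_b$. Its modulus grows at rate $\kappa$ until it reaches $1/K$, and then converges to $\lambda$. For the communities in (17), it reaches $1/K$ by time $t_3-t_1/\kappa$. Let $\omega$ equal the sign of $z_b$ on $\mathcal V_b$, with either sign if $z_b=0$. Then
$$\|x(t_3)-\lambda\omega\|=o(\sqrt N).$$
Since $s(\pm\lambda)=\pm1$ and $\bar s(t_3)\to0$, we also have $\mathbf 1^\top\omega=o(N)$.

*Step 3: The decisions are permanent.* Apply Lemma 5 to $\mathcal U=\{i:\omega_i=1\}$ and $\mathcal S=\{i\in\mathcal U:x_i(t_3)<1/K\}$. Let $\underline x$ equal $1/K$ on the resulting set $\mathcal W$ and $-1$ elsewhere. Lemma 5 gives $Ps(\underline x)-\underline x\ge0$, and $x(t_3)\ge\underline x$. By comparison, $x(t)\ge\underline x$ for all $t\ge t_3$, so every agent of $\mathcal W$ signals $+1$ forever. The same argument applies to $\{i:\omega_i=-1\}$. ∎
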